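# On Decentralized Detection with Message Sharing and Noisy Links to the Fusion Center

Claude

*Autonomous unpublished manuscript*

**Abstract**—Letting sensors overhear each other's one-bit messages is known not to improve the error exponent of binary decentralized detection when the fusion center receives those messages intact. We ask what overhearing is worth when the links to the fusion center are noisy. We assume conditionally i.i.d. observations, a moment condition, and independent identical links with positive transition probabilities. We determine the optimal Neyman-Pearson exponent of the daisy chain with any number of stages. Two stages already beat the star, for every informative link of this kind. When each sensor hears all of its predecessors, we characterize the links whose noise does not reduce the exponent at all. These exponents are unchanged if the overhearing is also noisy, independently across listeners. For the Bayesian formulation with noiseless overhearing, we give a sufficient condition, met by all sufficiently good links, for attaining the noiseless exponent.

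## I. INTRODUCTION

In the daisy chain of Kreidl, Tsitsiklis, and Zoumpoulis [1], each of $n$ sensors sends one bit to a fusion center, and the second half of the sensors hear the first half before choosing their own bits. The result of [1] is that this sharing does not improve the Neyman-Pearson error exponent. In that model, everything a sensor overhears is already known to the fusion center. Once the links to the fusion center are noisy, this is no longer so. A late sensor then has two things to report, its own observation and what it has overheard, and it still has only one bit. We ask how much of the loss caused by the links can be recovered through sharing, without any additional transmission. The answer is often all of it.

### A. Background and Related Literature

The star (or parallel) architecture goes back to Tenney and Sandell [2], and Tsitsiklis [3] found its optimal exponents. Shalaby and Papamarcou [4] showed that a limited form of feedback from the fusion center does not improve the Neyman-Pearson exponent. They also showed that a separate exchange of additional bits among the sensors can improve it.

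After [1], Tay [5] extended the negative result to the Bayesian formulation, to two-message architectures, and to the sequential architecture, in which every sensor hears all of its predecessors. The one exception he found involves a fusion center that forgets earlier messages. Related negative results are those of Hayashi [6] on adaptive channel discrimination and of Kazemi, Pensia, and Jog [7] on sample complexity. The negative results can accommodate a noisy link by treating it as part of the quantizer, but then the sensors share only what the fusion center has received. Particular schemes in which neighboring sensors cooperate over fading links are analyzed in [8]. We know of no earlier determination of the optimal exponent with overhearing and noisy links.

A second line of work concerns a terminal that holds a long block of observations and codes it for a noisy channel [9], [10]. Such a terminal checks whether its block is typical of the null hypothesis, and otherwise sends a specially protected codeword, an idea based on the unequal error protection of Borade, Nakiboğlu, and Zheng [11]. We borrow this alarm mechanism. Ling and Scarlett [12] study a teacher who observes a hypothesis repeatedly and informs a student over a noisy channel. We borrow their pairwise bounding of mixture components in Section V. In those models the encoder sees the data whatever it transmits. In ours, an observation that is not reflected in a transmitted bit is lost to the whole network.

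### B. Overview

Our main result is a single-letter formula, with a strong converse, for the optimal Neyman-Pearson exponent. It reflects the way in which a detection is missed. In the early stages the messages themselves imitate the null hypothesis, which is exactly as unlikely as in a noiseless network. In one stage, the imitation may be the joint work of the observations and the link noise. The later sensors notice this and send an alarm, which the link noise alone must then conceal. Thus only one stage operates at the degraded rate of the star.

It follows that the sequential architecture attains the noiseless exponent whenever the Chernoff information of the link is at least that exponent. This can happen even if the link capacity is far below the entropy of the messages.

Section II gives the model, and Section III proves the formula and derives its consequences. Section IV treats noisy and sparse overhearing. Section V treats the Bayesian formulation, where our condition is sufficient only. Section VI lists extensions and open problems.

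## II. PROBLEM FORMULATION

### A. Probabilistic Assumptions

Under hypothesis $H_h$, $h=0,1$, the observations $X_1,\dots,X_n$ are i.i.d. with law $\mathcal P_h$. We write $\mathbf P_h$ and $\mathbf E_h$ for probabilities and expectations under $H_h$, and $\mathrm{KL}$ for Kullback-Leibler divergence. Logarithms are natural. Our first assumption is that of [1].

**Assumption II.1.** *The laws $\mathcal P_0$ and $\mathcal P_1$ are distinct and mutually absolutely continuous, and $\mathbf E_0[\log^2(d\mathcal P_0/d\mathcal P_1)]<\infty$.*

Sensor $i$ sends $Y_i\in\{0,1\}$. The fusion center receives a symbol $Z_i$ from a finite set, with law $W_y$ when $Y_i=y$. The link noises are independent of each other, of the observations, and of the hypothesis. The fusion center's decision $Y_0\in\{0,1\}$ is a function of $Z_1,\dots,Z_n$ only.

**Assumption II.2.** *We have $W_0\ne W_1$, and $W_y(z)>0$ for all $y$ and $z$.*

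The overlap and the Chernoff information of the link are
$$\kappa=\sum_z\min\{W_0(z),W_1(z)\}\in(0,1),\qquad C_W=-\min_{0\le s\le1}\log\sum_zW_0(z)^{1-s}W_1(z)^s .$$

### B. The Star Architecture

Let $\Gamma$ be the set of measurable rules that map an observation to $\{0,1\}$. In the star, $Y_i=\gamma_i(X_i)$ with $\gamma_i\in\Gamma$. Let $p_\gamma$ and $q_\gamma$ be the laws of $\gamma(X_1)$ under $H_0$ and $H_1$. For a law $p$ on $\{0,1\}$, write $pW=p(0)W_0+p(1)W_1$. We associate three rates with a rule:
$$D(\gamma)=\mathrm{KL}(p_\gamma\|q_\gamma),\qquad S(\gamma)=\mathrm{KL}(p_\gamma W\|q_\gamma W),\qquad A(\gamma)=\max_{a\in\{0,1\}}\mathrm{KL}(p_\gamma W\|W_a).$$
A maximizing $a$ is called the *alarm symbol* of $\gamma$. The suprema $D^*,S^*,A^*$ of these rates over $\Gamma$ are finite and positive. With exponents written as positive numbers, the star has exponent $D^*$ over noiseless links [3], and $S^*$ over noisy ones (the case $K=1$ of Theorem III.1).

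We record three inequalities:
$$S(\gamma)\le(1-\kappa)D(\gamma),\qquad S(\gamma)\le A(\gamma),\qquad C_W\le A(\gamma).\tag{1}$$
The first follows from convexity and data processing, because the link is a mixture that ignores its input with probability $\kappa$. The second follows from convexity. The third holds because, for every law $r$,
$$(1-s)\mathrm{KL}(r\|W_0)+s\,\mathrm{KL}(r\|W_1)\ge-\log\sum_zW_0(z)^{1-s}W_1(z)^s .$$

### C. The Daisy Chain Architecture

In a *$K$-stage daisy chain*, the sensors are split into consecutive stages of sizes $n_1,\dots,n_K$, with $n_k/n\to t_k>0$. Each sensor chooses its rule as a function of the messages $Y_i$ of all earlier stages. The architecture of [1] has $t=(\frac12,\frac12)$. In the *sequential architecture*, every sensor is a stage of its own.

For $\alpha\in(0,1)$, let $\beta_n(\alpha)$ be the infimum of $\mathbf P_1(Y_0=0)$ over strategies with $\mathbf P_0(Y_0=1)\le\alpha$. The optimal exponent is $\lim_n-\frac1n\log\beta_n(\alpha)$. We denote it by $E(t)$ for the $K$-stage chain and by $E_{\rm seq}$ for the sequential architecture.

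## III. THE GAIN FROM SHARING

For a finitely supported distribution $\mu$ on $\Gamma$, let $D(\mu),S(\mu),A(\mu)$ be the averaged rates. Given one such distribution $\mu_k$ for each stage, let
$$b_j=\sum_{k<j}t_kD(\mu_k)+t_jS(\mu_j)+\sum_{k>j}t_kA(\mu_k),\qquad j=1,\dots,K.$$
For $0\le x\le y\le1$, let
$$F(x,y)=\sup_{\gamma\in\Gamma}\big[xA(\gamma)+(y-x)S(\gamma)+(1-y)D(\gamma)\big].$$

**Theorem III.1.** *Under Assumptions II.1 and II.2, for every $\alpha\in(0,1)$, the optimal exponents exist and are given by*
$$E(t)=\sup_{\mu_1,\dots,\mu_K}\ \min_jb_j=\min_{0=\lambda_0\le\lambda_1\le\dots\le\lambda_K=1}\ \sum_{k=1}^Kt_kF(\lambda_{k-1},\lambda_k),\tag{2}$$
$$E_{\rm seq}=\sup_\mu\min\{D(\mu),A(\mu)\}=\min_{0\le\lambda\le1}\ \sup_{\gamma\in\Gamma}\big[\lambda A(\gamma)+(1-\lambda)D(\gamma)\big].\tag{3}$$
*They do not change if the sensors may randomize privately, or may also see the outputs $Z_i$ of earlier stages.*

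*Proof:* The set of possible vectors $(b_1,\dots,b_K)$ is convex and bounded. By the minimax theorem, $\sup\min_jb_j=\min_w\sup\sum_jw_jb_j$, where $w$ ranges over probability vectors. Setting $\lambda_k=w_1+\dots+w_k$ and optimizing each $\mu_k$ separately gives the second equality in (2). The second equality in (3) follows in the same way.

*Converse.* Fix $n$, a partition into any number $K\le n$ of stages, and a strategy with false alarm probability at most $\alpha$. Let $\beta$ be its miss probability. Fix $\lambda_0,\dots,\lambda_K$ as in (2), and let $w_j=\lambda_j-\lambda_{j-1}$. We will construct one change of measure for each stage and then average them.

Let $R_i=(Y_1,Z_1,\dots,Y_{i-1},Z_{i-1})$ be the record before sensor $i$ speaks. Let $p_i$ and $q_i$ be the conditional laws of $Y_i$ given $R_i$ under $H_0$ and $H_1$. They are the message laws of a possibly randomized rule $\gamma_i$, which depends on $R_i$ only through the earlier stages. They have the same support.

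For each $j$, let $R_i^j$ be the *censored record*, obtained from $R_i$ by deleting the $Y$-entries of stages $j,\dots,K$. Let $\nu_i^j$ be the conditional law of $Z_i$ given $R_i^j$ under $H_1$. It is always a mixture of $W_0$ and $W_1$. If $i$ is in stage $j$, then $R_i^j$ determines $\gamma_i$, so that $\nu_i^j=q_iW$. Define
$$\xi_i^j=\begin{cases}\log\dfrac{p_i(Y_i)}{q_i(Y_i)},&\text{if $i$ is in a stage before $j$},\\[3mm]\log\dfrac{(p_iW)(Z_i)}{\nu_i^j(Z_i)},&\text{otherwise},\end{cases}\qquad\quad L_j=\sum_{i=1}^n\xi_i^j .$$

Since $\mathbf E_0[e^{-\xi_i^j}\mid R_i]=1$, the measure $\mathbf Q_j=e^{-L_j}\mathbf P_0$ is a probability measure on complete records. Consider it conditionally on $R_i$. If $i$ precedes stage $j$, the pair $(Y_i,Z_i)$ has law $q_i(y)W_y(z)$. Otherwise, $Z_i$ has law $\nu_i^j$. In both cases, the law of the next entry of the censored record depends only on $R_i^j$ and agrees with its conditional law under $\mathbf P_1$. Hence the censored record has the same law under $\mathbf Q_j$ and $\mathbf P_1$. It determines $Y_0$, so
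$$\beta=\mathbf E_0\big[e^{-L_j}\mathbf 1\{Y_0=0\}\big],\qquad j=1,\dots,K.$$
Let $\xi_i=\sum_jw_j\xi_i^j$ and $L=\sum_i\xi_i$. Averaging these identities and using the convexity of the exponential gives
$$\beta\ge\mathbf E_0\big[e^{-L}\mathbf 1\{Y_0=0\}\big].\tag{4}$$

Let $i$ be in stage $k$. The conditional mean $\mathbf E_0[\xi_i^j\mid R_i]$ equals $D(\gamma_i)$ for $j>k$, and $S(\gamma_i)$ for $j=k$. For $j<k$, it equals $\mathrm{KL}(p_iW\|\nu_i^j)$, which is at most $A(\gamma_i)$ by convexity. Therefore
$$\mathbf E_0[\xi_i\mid R_i]\le F(\lambda_{k-1},\lambda_k).$$
This also covers randomized rules, because all three rates are convex in the pair of message laws.

Next, $\mathbf E_0[\xi_i^2\mid R_i]\le c$ for a constant $c$ that depends only on $\mathcal P_0,\mathcal P_1$ and the link. By convexity, it suffices to check this for each $\xi_i^j$. In the second case of the definition, $\xi_i^j$ is bounded, by Assumption II.2. In the first case, the bound is the one used in [1], [3]. To see it, note that $\log^2x\le x+\phi(x)$, where $\phi(x)=(\min\{\log x,0\})^2$ is convex. The likelihood ratio $q_i(Y_i)/p_i(Y_i)$ is a conditional expectation of $(d\mathcal P_1/d\mathcal P_0)(X_i)$, so Jensen's inequality gives the bound $1+\mathbf E_0[\log^2(d\mathcal P_0/d\mathcal P_1)]$.

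Thus the martingale $\sum_i(\xi_i-\mathbf E_0[\xi_i\mid R_i])$ has variance at most $cn$. By Chebyshev's inequality, it exceeds $\sqrt{2cn/(1-\alpha)}$ with $\mathbf P_0$-probability at most $(1-\alpha)/2$. Since $\mathbf P_0(Y_0=0)\ge1-\alpha$, (4) yields
$$\beta\ge\frac{1-\alpha}2\exp\Big(-\sum_{k=1}^Kn_kF(\lambda_{k-1},\lambda_k)-\sqrt{\frac{2cn}{1-\alpha}}\Big).\tag{5}$$
This proves the converse in (2). For (3), take $K=n$ and $\lambda_1=\dots=\lambda_{n-1}=\lambda$. The sum in (5) is then $nF(\lambda,\lambda)+O(1)$.

*Achievability.* Fix $\mu_1,\dots,\mu_K$ and $\delta>0$. Divide stage $k$ into groups, one for each $\gamma$ in the support of $\mu_k$, of size $nt_k\mu_k(\gamma)+o(n)$. Distances between laws are measured in the maximum norm. Call a group *regular* if the empirical law of its messages is within $\delta$ of $p_\gamma$.

A sensor applies the rule $\gamma$ of its group if all groups of earlier stages are regular. Otherwise it sends the alarm symbol of $\gamma$. The fusion center decides $H_0$ if and only if, in every group, the empirical law of the outputs is within $\delta$ of $p_\gamma W$. By the law of large numbers, applied stage by stage, the false alarm probability tends to zero.

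For the miss probability we use the standard bound from the method of types. For $N$ i.i.d. draws from a law $r$ on a finite set,
$$\Pr(\text{the empirical law lies in }B)\le\exp\Big(-N\inf_{r'\in B}\mathrm{KL}(r'\|r)+O(\log N)\Big),\tag{6}$$
uniformly in $r$ and $B$. Let $J$ be the first stage that contains an irregular group, with $J=K$ if there is none. The event $\{J=j,\,Y_0=0\}$ requires the following under $H_1$.

1. In each group before stage $j$, messages drawn from $q_\gamma$ have empirical law near $p_\gamma$.
2. In each group of stage $j$, outputs drawn from $q_\gamma W$ have empirical law near $p_\gamma W$.
3. In each group after stage $j$, outputs produced by the alarm symbol have empirical law near $p_\gamma W$.

Condition on the stages successively and apply (6) to each group. By lower semicontinuity of the divergence,
$$\mathbf P_1(J=j,\,Y_0=0)\le\exp\big(-n(b_j-\epsilon(\delta))+o(n)\big),$$
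where $\epsilon(\delta)\to0$ as $\delta\to0$. Summing over $j$ proves (2).

The sequential architecture can emulate $K$ equal stages with a common $\mu$. In that case $b_j\ge(1-1/K)\min\{D(\mu),A(\mu)\}$ for every $j$. Letting $K\to\infty$ proves (3). ∎

For the daisy chain of [1], the formula reads
$$E(\tfrac12,\tfrac12)=\frac12\min_{0\le\lambda\le1}\Big\{\sup_\gamma\big[\lambda S(\gamma)+(1-\lambda)D(\gamma)\big]+\sup_\gamma\big[\lambda A(\gamma)+(1-\lambda)S(\gamma)\big]\Big\}.$$

To state the consequences of the theorem, let
$$A^\circ=\lim_{\delta\downarrow0}\ \sup\{A(\gamma):D(\gamma)\ge D^*-\delta\}.$$
This is the best alarm rate among rules that are optimal, in the limit, for noiseless links.

**Corollary III.2.** *Under Assumptions II.1 and II.2, the following hold.*

*(a) For $K\ge2$ and every $t$, we have $E(t)>S^*$. If $C_W\ge2D^*$, then $E(\frac12,\frac12)=(D^*+S^*)/2$.*

*(b) We have $E_{\rm seq}\le D^*$, with equality if and only if $A^\circ\ge D^*$. In particular, equality holds if $C_W\ge D^*$.*

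*(c) Let $\sigma=\min\{1,\kappa D^*/(2A^*)\}$. Every $K$-stage chain has $D^*-E(t)\ge\frac12\kappa D^*\sigma^{K-1}$. If $A^\circ>D^*$, some $K$-stage chain has $D^*-E(t)\le D^*(D^*/A^\circ)^{K-1}$.*

*Proof:* (a) Take a sequence of rules with $S(\gamma)\to S^*$ and $(p_\gamma,q_\gamma)\to(p,q)$. Then $p\ne q$. If $q$ were a point mass, absolute continuity would force $p=q$, so $q$ is not a point mass. The map $r\mapsto\mathrm{KL}(pW\|rW)$ is strictly convex, and hence $\lim A(\gamma)>S^*$. Also $\liminf D(\gamma)>S^*$, by (1). Use the same rule in all stages. Each $b_j$ gives positive weight to $D$ or to $A$, so its limit inferior exceeds $S^*$.

For equal halves, the choice $\lambda_1=0$ gives the upper bound $(D^*+S^*)/2$. Suitable rules bring $b_2$ arbitrarily close to this value, while $b_1\ge C_W/2\ge D^*$.

(b) The choice $\lambda=0$ gives $E_{\rm seq}\le D^*$. If $A^\circ\ge D^*$, single rules bring $\min\{D(\gamma),A(\gamma)\}$ arbitrarily close to $D^*$. Conversely, suppose that $E_{\rm seq}=D^*$. For each $\lambda\in(0,1)$, some rule satisfies $\lambda A(\gamma)+(1-\lambda)D(\gamma)\ge D^*-\lambda^2$. This implies $A(\gamma)\ge D^*-\lambda$ and $D(\gamma)\ge D^*-\lambda^2-\lambda A^*$. Letting $\lambda\downarrow0$ gives $A^\circ\ge D^*$. The last claim follows from (1).

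(c) By (1), $F(x,y)\le D^*+xA^*-y\kappa D^*$. The choice $\lambda_k=\sigma^{K-k}$, $k\ge1$, gives $F(\lambda_{k-1},\lambda_k)\le D^*-\frac12\lambda_k\kappa D^*$, which proves the first claim.

For the second, let $\rho=D^*/A^\circ$. Take $t_k=(1-\rho)\rho^{k-1}$ for $k<K$, and $t_K=\rho^{K-1}$. With a common rule $\gamma$,
$$b_j\ge(1-\rho^{j-1})D(\gamma)+\rho^jA(\gamma)\quad(j<K),\qquad b_K\ge(1-\rho^{K-1})D(\gamma).$$
Now let $D(\gamma)\to D^*$ and $A(\gamma)\to A^\circ$. ∎

Thus, over good links, the single broadcast of [1] recovers exactly half of the loss. With well-chosen stage sizes, the remaining loss decays geometrically in the number of broadcasts, and it cannot decay faster.

**Example III.3.** Let each observation be a bit that differs from the hypothesis with probability $0.3$, and let each link flip its input with probability $\varepsilon$. For $\varepsilon=0.1$, the rule $\gamma(x)=x$ has $D\approx0.339$, $S\approx0.212$, and $A\approx0.914$. Theorem III.1 gives the following values.

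| Architecture | Optimal exponent |
|---|---|
| Star | 0.212 |
| Daisy chain, $t=(0.5,\,0.5)$ | 0.276 |
| Daisy chain, $t=(0.8,\,0.16,\,0.04)$ | 0.334 |
| Sequential | 0.339 |
| Noiseless links | 0.339 |

The equality $E_{\rm seq}=D^*$ holds for all $\varepsilon\le0.225$. At $\varepsilon=0.225$, the exponent of the star is $0.098$. The link capacity there is $0.23$ bits, against a message entropy of $0.88$ bits.

## IV. NOISY AND SPARSE OVERHEARING

The gain does not require the sensors to hear better than the fusion center. Suppose that each sensor hears each message of an earlier stage through a channel $W'$ with a finite output alphabet and $W'_0\ne W'_1$. The noise is independent across pairs of speaker and listener, and independent of everything else. For $W'=W$, the fusion center is just one more listener, as in Gallager's noisy broadcast model [13].

**Theorem IV.1.** *Under Assumptions II.1 and II.2, with overhearing through $W'$ and private randomization, the optimal exponents are still given by (2) and (3). Every smaller exponent is achieved by a strategy in which each sensor listens to a number of randomly chosen sensors that is bounded independently of $n$.*

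The new difficulty is that the listeners need not agree on whether to raise the alarm. A partial alarm can even make the messages look more like $H_0$. We avoid this by staggering the alarm thresholds.

*Proof:* Given the earlier messages, a listener's noise is a form of private randomization, so (5) applies. For achievability it suffices, as before, to treat a fixed $K$.

Start with the groups in the proof of Theorem III.1. Fix a positive integer $M$ and $\delta>0$, and let $\eta=\delta/4$. Split every group into $M$ *cells* of nearly equal size, and give its $r$th cell the threshold $\delta_r=(1+r/M)\delta$. The *deviation* of a cell is the distance between the empirical law of its messages and $p_\gamma$. Let $\Delta_k$ be the largest deviation of a cell before stage $k$, with $\Delta_1=0$.

A sensor in stage $k$ listens to $d$ members of each earlier cell, sampled without replacement. Choose an output $z$ with $W'_0(z)\ne W'_1(z)$. An affine function of the observed frequency of $z$ is an unbiased estimate of the cell's frequency of ones, with variance $O(1/d)$. By Chebyshev's inequality, for a large enough $d$ that does not depend on $n$, the sensor obtains an estimate $\hat\Delta$ such that
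$$|\hat\Delta-\Delta_k|<\delta/(2M)$$
with conditional probability at least $1-\eta$. It sends its alarm symbol if $\hat\Delta$ exceeds its threshold, and applies $\gamma$ otherwise. The fusion center applies the earlier test to every cell separately.

Given the earlier stages, the sensors of stage $k$ act independently, and their messages are identically distributed within each cell. Call a cell *decisive* if its conditional alarm probability is at most $\eta$ or at least $1-\eta$. This holds whenever $|\Delta_k-\delta_r|\ge\delta/(2M)$. Hence at most one cell of each group is not decisive.

Under $H_0$, suppose that $\Delta_k\le\delta/2$. Then all alarm probabilities in stage $k$ are at most $\eta$. With probability tending to one, the empirical laws of the messages and outputs of every cell in that stage are within $\delta/2$ of $p_\gamma$ and $p_\gamma W$. By induction, the false alarm probability tends to zero.

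Under $H_1$, let $J$ be the first stage that has a cell of deviation greater than $3\delta$, with $J=K$ if there is none. We bound $\mathbf P_1(J=j,\,Y_0=0)$ by conditioning successively, applying (6) to the decisive cells, and ignoring the others. The divergence is jointly lower semicontinuous. Up to an error that vanishes with $\delta$, a decisive cell therefore contributes at least the following rates.

1. Before stage $j$, its deviation must be at most $3\delta$. With a low alarm probability, the rate is $D(\gamma)$. With a high one, the limiting rate is the divergence of $p_\gamma$ from a point mass. This is infinite unless $p_\gamma$ is that point mass, in which case $D(\gamma)=0$. Either way, the rate is at least $D(\gamma)$.
2. In stage $j$, its outputs must pass the test. The rate is $S(\gamma)$ or $A(\gamma)$, hence at least $S(\gamma)$, by (1).
3. In a stage $k>j$, we have $\Delta_k>3\delta$, so every cell has alarm probability at least $1-\eta$. The rate is $A(\gamma)$.

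The exponent is thus at least $(1-1/M)\min_jb_j-\epsilon(\delta)$, with $\epsilon(\delta)\to0$ as $\delta\to0$. Taking $M$ large and $\delta$ small completes the proof. ∎

## V. THE BAYESIAN FORMULATION

We return to noiseless overhearing and fix positive prior probabilities. The Bayesian exponent is $\liminf_n-\frac1n\log P_e(n)$, where $P_e(n)$ is the optimal error probability. Let
$$C(\gamma)=-\min_{0\le s\le1}\log\sum_yp_\gamma(y)^{1-s}q_\gamma(y)^s,\qquad C^*=\sup_\gamma C(\gamma),$$
with the sum taken over the common support. Suppose that Assumption II.1 holds and that $\mathbf E_1[\log^2(d\mathcal P_0/d\mathcal P_1)]<\infty$. Then, over noiseless links, both the star [3] and the sequential architecture [5] have Bayesian exponent $C^*$.

The alarm scheme is unsuitable here, because it is triggered by small fluctuations under $H_0$. Instead, the sensors will run a sequential test with converging boundaries, namely Lorden's 2-SPRT [14]. Those who have not yet spoken when it stops will repeat its verdict.

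Fix a rule $\gamma$ with $C=C(\gamma)>0$, and let $s\in(0,1)$ be the minimizer above. Write $p=p_\gamma$, $q=q_\gamma$, and $\ell(y)=\log(q(y)/p(y))$. Label the messages so that $\ell(0)<0<\ell(1)$. Set
$$\pi(y)=e^Cp(y)^{1-s}q(y)^s,\qquad u=\frac Cs,\qquad v=\frac C{1-s}.$$
For $\theta\ge0$, define the measures
$$V_\theta^+=\sum_y\pi(y)e^{\theta(u+\ell(y))}W_y,\qquad V_\theta^-=\sum_y\pi(y)e^{\theta(v-\ell(y))}W_y .$$
For nonnegative functions on a finite set, write $\langle f,g\rangle=\sum_zf(z)^{1-s}g(z)^s$.

**Theorem V.1.** *Let Assumptions II.1 and II.2 hold. Suppose that for some $\theta\ge0$,*
$$\langle W_0,V_\theta^+\rangle\le e^{-C},\qquad\langle V_\theta^-,W_1\rangle\le e^{-C},\qquad\langle W_0,W_1\rangle\le e^{-2C}.\tag{7}$$
*Then the sequential architecture with noiseless overhearing has $P_e(n)=O(n^2e^{-nC})$.*

*Proof:* Let $\Lambda_m=\sum_{i\le m}\ell(Y_i)$. The sensors apply $\gamma$ until the first time $T=m$ at which either $\Lambda_m\ge u(n-m)$, giving verdict $1$, or $\Lambda_m\le-v(n-m)$, giving verdict $0$. We have $1\le T\le n$, and we resolve a tie at $m=n$ in favor of $1$. All sensors after $T$ send the verdict. The fusion center uses the maximum likelihood rule.

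A message sequence $y^m$ that stops at time $m$ has probabilities
$$\mathbf P_0(y^m)=\pi^{\otimes m}(y^m)\,e^{-mC-s\Lambda_m},\qquad\mathbf P_1(y^m)=\pi^{\otimes m}(y^m)\,e^{-mC+(1-s)\Lambda_m}.\tag{8}$$
Hence, under either hypothesis, a wrong verdict at a given time $m$ has probability at most $e^{-nC}$. Define
$$f_m(z^n)=\mathbf P_0(Z^n=z^n,\ T=m,\ \text{verdict }0),\qquad g_m(z^n)=\mathbf P_1(Z^n=z^n,\ T=m,\ \text{verdict }1).$$
The two error probabilities add up to $\sum_{z^n}\min\{\mathbf P_0(z^n),\mathbf P_1(z^n)\}$. The minimum is subadditive in each argument, and $\min\{a,b\}\le a^{1-s}b^s$. Therefore
$$P_e(n)\le2ne^{-nC}+\sum_{m,m'=1}^n\langle f_m,g_{m'}\rangle.\tag{9}$$

At time $T$, the overshoot of $\Lambda$ beyond the boundary is bounded independently of $n$. We also have $C+sv=v$ and $C+(1-s)u=u$. So (8) gives a constant $c'$ such that
$$\mathbf P_0(y^m)\le c'e^{-nC+v(n-m)}\pi^{\otimes m}(y^m)\quad\text{if $y^m$ stops with verdict }0,$$
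$$\mathbf P_1(y^{m'})\le c'e^{-nC+u(n-m')}\pi^{\otimes m'}(y^{m'})\quad\text{if $y^{m'}$ stops with verdict }1.$$

Suppose that $m\le m'$. A sequence that stops at $m'$ with verdict $1$ satisfies
$$\sum_{m<i\le m'}(u+\ell(y_i))\ge0.$$
Indeed, the sum is empty if $m=m'$, and otherwise $\Lambda_m<u(n-m)$ and $\Lambda_{m'}\ge u(n-m')$. We may therefore multiply the second bound by $\exp(\theta\sum_{m<i\le m'}(u+\ell(y_i)))$. Passing through the links and then summing over all message sequences, we obtain
$$f_m\le c'e^{-nC+v(n-m)}\,(\pi W)^{\otimes m}\otimes W_0^{\otimes(n-m)},$$
$$g_{m'}\le c'e^{-nC+u(n-m')}\,(\pi W)^{\otimes m}\otimes(V_\theta^+)^{\otimes(m'-m)}\otimes W_1^{\otimes(n-m')}.$$
The bracket is multiplicative over products, and $(1-s)v=su=C$. Thus, by (7),
$$\langle f_m,g_{m'}\rangle\le c'e^{-nC}\big(e^C\langle W_0,V_\theta^+\rangle\big)^{m'-m}\big(e^{2C}\langle W_0,W_1\rangle\big)^{n-m'}\le c'e^{-nC}.$$

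If $m>m'$, a sequence that stops at $m$ with verdict $0$ satisfies $\sum_{m'<i\le m}(v-\ell(y_i))\ge0$. The same argument, with $V_\theta^-$ inserted in the bound for $f_m$, gives
$$\langle f_m,g_{m'}\rangle\le c'e^{-nC}\big(e^C\langle V_\theta^-,W_1\rangle\big)^{m-m'}\big(e^{2C}\langle W_0,W_1\rangle\big)^{n-m}\le c'e^{-nC}.$$
Substituting in (9) completes the proof. ∎

**Corollary V.2.** *Let Assumption II.1 hold, and let $\mathbf E_1[\log^2(d\mathcal P_0/d\mathcal P_1)]<\infty$. There is a $\kappa_0>0$, depending only on $\mathcal P_0$ and $\mathcal P_1$, with the following property. For every link that satisfies Assumption II.2 and has $\kappa\le\kappa_0$, the sequential architecture with noiseless overhearing has Bayesian exponent exactly $C^*$, while the star has Bayesian exponent at most $(1-\kappa)C^*$.*

*Proof:* We first check that $C^*$ is attained. The set of pairs $(p_\gamma(1),q_\gamma(1))$ is the range of a finite-dimensional vector measure, and is therefore compact [15]. It meets the boundary of the unit square only at $(0,0)$ and $(1,1)$. The function $C(\gamma)$ is continuous on it, including at these two points, since $e^{-C(\gamma)}\ge1-|p_\gamma(1)-q_\gamma(1)|$. Fix a maximizing rule.

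We have $e^{-C}=\sum_yp(y)e^{s\ell(y)}>e^{s\ell(0)}$, so $u+\ell(0)<0$. Similarly, $v-\ell(1)<0$. By subadditivity of $x^s$ and $x^{1-s}$,
$$\langle W_0,V_\theta^+\rangle\le e^{s\theta(u+\ell(0))}+e^{s\theta(u+\ell(1))}\langle W_0,W_1\rangle,$$
$$\langle V_\theta^-,W_1\rangle\le e^{(1-s)\theta(v-\ell(1))}+e^{(1-s)\theta(v-\ell(0))}\langle W_0,W_1\rangle.$$
Choose $\theta$ so that the first term in each line is at most $e^{-C}/2$. Hölder's inequality gives $\langle W_0,W_1\rangle\le2\kappa^{\min\{s,1-s\}}$. Hence (7) holds for all small enough $\kappa$, and the exponent is at least $C^*$. It cannot be larger, by the result of [5] quoted above, since a fusion center with noiseless links can simulate noisy ones.

For the star, view each link as ignoring its input with probability $\kappa$. Tell the fusion center which links did so, and give it the other messages intact. For every $\delta>0$, at most $(1-\kappa+\delta)n$ messages remain, with probability tending to one. The rules do not depend on which messages remain, so the noiseless result of [3] bounds the exponent by $(1-\kappa+\delta)C^*$. ∎

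Condition (7) allows substantial noise. Suppose that $q(1)=1-p(1)$ and that the link flips its input with probability $\varepsilon$. With $\theta=0$, the condition becomes
$$\tfrac12+\sqrt{\varepsilon(1-\varepsilon)}\le4p(0)p(1).$$
In Example III.3, the noiseless Bayesian exponent is therefore attained for all $\varepsilon\le0.133$.

## VI. DISCUSSION, EXTENSIONS, AND OPEN PROBLEMS

The conclusion of [1] depends on the fusion center knowing all that the sensors share. Under Assumptions II.1 and II.2, the same broadcast strictly improves the Neyman-Pearson exponent, and sequential sharing can remove the effect of the links entirely.

The sensors must hear each other for this to happen. If their rules depend only on earlier outputs $Z_i$, then $\nu_i^1=q_iW$ for every $i$ in our converse, and the choice $w_1=1$ bounds the exponent by $S^*$. On the other hand, very little needs to be shared. The strategy of Theorem III.1 can be run with a one-bit broadcast after each stage, as in the minimal daisy chain of [1]. That bit must be computed from the transmitted messages, and the fusion center must keep the outcome of its test for each stage.

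The proof of Theorem III.1 applies unchanged to any finite message alphabet. The positivity in Assumption II.2 excludes only an easier case, noted in a related setting in [10]. If some output is possible under just one input, a short last stage can send that input exactly when the earlier messages are regular. The fusion center decides $H_0$ only if it sees that output in the last stage, and the exponent can be made arbitrarily close to $D^*$.

Several questions remain open. We do not claim that (7) is necessary, and we have not determined the Bayesian exponent when it fails, or for a fixed number $K\ge2$ of stages. We do not know whether Corollary V.2 survives noisy overhearing. Finally, Theorem IV.1 uses the independence of the listeners' noise. If all listeners hear the same corrupted copy of each message, they can all be misled at once, and we do not know the optimal exponent in that case.
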